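# Causes for Query Answers under Inclusion Dependencies: When Can the Constraints Be Ignored or Rewritten Away?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrity constraints restrict the counterfactual databases that may be used to identify causes for a query answer. We ask whether one can tell, from the query and the constraints alone, that the constraints can be ignored, or that they can be absorbed into the query. We answer both questions for inclusion dependencies. When all tuples are endogenous, it is undecidable whether the dependencies leave the causes unchanged, already for one fixed conjunctive query with constants and self-joins. However, for unions of conjunctive queries it is decidable, in 2EXPTIME, whether some monotone query that is equivalent under the dependencies has the constrained causes as its ordinary causes. If so, a union of conjunctive queries with inequalities has this property and can be computed. When the causes must agree for every choice of exogenous tuples, both problems are in EXPTIME.

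## 1 Introduction

An explanation for a query answer points to the tuples on which the answer depends. Query-answer causality (QA-causality) makes this precise through hypothetical deletions. It was introduced in [13], following the account of actual causation in [11].

In [16], Salimi and Bertossi extended QA-causality to databases with integrity constraints (ICs), by requiring that the hypothetical databases satisfy them. They observed that denial constraints have no effect on causes. They also gave an example in which an inclusion dependency (IND) can be absorbed into the query: the causes under the IND are the ordinary causes of a rewritten query. Their Proposition 6(e) proposes a general form of this rewriting. In [4], the complexity of deciding causality under ICs was investigated further, and in [3] the causes were specified by logic programs. Ordinary causes have also been studied under the name of relevant facts [5].

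Those algorithmic results concern a given database. In this work we ask two questions about the query and the ICs alone. *Can the ICs be ignored? If not, can they be rewritten away?* A positive answer to either lets one compute causes, on all consistent databases, by methods that know nothing about ICs. To our knowledge, neither decision problem has been considered before. For INDs and unions of conjunctive queries (UCQs) we obtain the following.

- With all tuples endogenous, the first question is undecidable, for a fixed conjunctive query with constants and self-joins (Proposition 2). In contrast, query containment under INDs is in PSPACE [12, 15].
- With all tuples endogenous, the second question is decidable, although the rewriting may be any monotone query that is equivalent under the INDs (Propositions 3 and 5). Thus, one can find a rewriting whenever there is one, but one cannot decide whether the query is already a rewriting of itself.
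- If the causes must agree for every choice of exogenous tuples, both questions are decidable, and the certain-answer query is the only possible rewriting (Propositions 6 and 7).

Rewritings need not exist, so Proposition 6(e) in [16] does not hold in general (Example 1).

Our undecidability proof adapts the encoding of word problems by functional and inclusion dependencies in [6, 14]. Inequalities in queries are a known source of undecidability under INDs [10]. Here there are neither functional dependencies nor inequalities, and the definition of cause supplies their effect. Simulating a union by a truth table is also a known device, cf. [8], which we modify so that it respects causes. Our decision procedure reasons about minimal models using guarded negation [1, 2]. For guarded dependencies, reasoning about minimal models is undecidable [7].

## 2 Preliminaries

An instance is a finite set of tuples, i.e. ground atoms, over a finite schema with predicates of positive arity and an infinite domain. Queries are Boolean. To explain an answer $\bar a$ to $\mathcal Q(\bar x)$, one uses $\mathcal Q(\bar a)$.

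A *monotone query* is any monotone function from instances to truth values, not necessarily computable. Its *supports* are the inclusion-minimal instances that satisfy it. A Boolean conjunctive query (BCQ) is a nonempty, existentially closed conjunction of database atoms, possibly with constants. We omit the quantifiers. A UCQ is a disjunction of BCQs, and a *match* is the set of tuples obtained by instantiating one disjunct.

An IND has the form $R[X]\subseteq R'[Y]$, where $X$ and $Y$ are equally long lists of positions, each without repetitions. It is *self-referencing* if $R=R'$. We also write INDs as implications, in which variables occurring only on the right are existential. Under this IND, a tuple $R(\bar a)$ *raises the demand* $(R',Y,\bar a[X])$. A tuple $R'(\bar b)$ *meets* the demand if $\bar b[Y]=\bar a[X]$.

Throughout, $\Sigma$ is a finite set of INDs. An instance is *consistent* if it satisfies $\Sigma$, i.e. if it meets all the demands it raises. Consistency is preserved by unions, by direct products, and by images under arbitrary maps on constants. In particular, every instance has a largest consistent subinstance. A tuple of a consistent instance is *removable* if deleting it preserves consistency.

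Two queries are *$\Sigma$-equivalent* if they agree on consistent instances. We write $S\models_\Sigma\mathcal Q$, and say that $S$ *entails* $\mathcal Q$, if every consistent superset of $S$ satisfies $\mathcal Q$. For a UCQ, this holds iff $\mathcal Q$ is true in the chase of $S$, and it can be decided in PSPACE [12, 15]. Two consequences will be used.

**(E1)** If $S\models_\Sigma\mathcal Q$, a map $g$ fixes the constants of $\mathcal Q$, and $g(S)\subseteq N$ with $N$ consistent, then $N\models\mathcal Q$.

**(E2)** A minimal set that entails $\mathcal Q$ has no more tuples than the longest disjunct has atoms, because every tuple of the chase descends from a single tuple of $S$.

## 3 QA-Causality under ICs and its Decision Problems

An instance $D$ is partitioned into endogenous tuples $D^n$ and exogenous tuples $D^x$. *Unless a partition is mentioned, all tuples are endogenous.*

**Definition 1** [13, 16]. A tuple $\tau\in D^n$ is a *cause* for $\mathcal Q$ if there is $D'$, with $D^x\subseteq D'\subseteq D$, such that $D'\models\mathcal Q$ and $D'\smallsetminus\{\tau\}\not\models\mathcal Q$. For consistent $D$, it is a *$\Sigma$-cause* if, in addition, $D'$ and $D'\smallsetminus\{\tau\}$ can be chosen consistent. We then say that $D'$ *certifies* $\tau$. The two sets of causes are denoted by $\mathit{Causes}(D,\mathcal Q)$ and $\mathit{Causes}(D,\mathcal Q,\Sigma)$. ∎

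Every $\Sigma$-cause is a cause, and $\Sigma$-equivalent queries have the same $\Sigma$-causes. When all tuples are endogenous, $\mathit{Causes}(D,\mathcal Q)$ is the union of the supports contained in $D$.

**Definition 2.** (a) $\Sigma$ *preserves the causes* of $\mathcal Q$ if $\mathit{Causes}(D,\mathcal Q,\Sigma)=\mathit{Causes}(D,\mathcal Q)$ for every consistent $D$.

(b) A *causal rewriting* of $\mathcal Q$ under $\Sigma$ is a $\Sigma$-equivalent monotone query $\mathcal Q'$ such that $\mathit{Causes}(D,\mathcal Q,\Sigma)=\mathit{Causes}(D,\mathcal Q')$ for every consistent $D$.

(c) Preservation, or a rewriting, is *uniform* if the equality holds for every partition of every consistent $D$. ∎

**Example 1.** As in [16, Example 3], let $\Sigma$ consist of $\mathit{Dep}(d,p)\to\mathit{Course}(c,p,d)$. The query $\mathit{Dep}(d,\mathsf{John})\wedge\mathit{Course}(c,\mathsf{John},d)$ has the causal rewriting $\mathit{Dep}(d,\mathsf{John})$. Now ask about a particular course:
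$$\mathcal Q:\ \mathit{Dep}(d,\mathsf{John})\wedge\mathit{Course}(\mathsf{Com08},\mathsf{John},d).$$
Let $t=\mathit{Dep}(\mathsf{CS},\mathsf{John})$. In the instance $\{t,\mathit{Course}(\mathsf{Com08},\mathsf{John},\mathsf{CS})\}$, the only $\Sigma$-cause is $t$. A causal rewriting would therefore have $\{t\}$ as a support. It would then be true in the consistent instance $\{t,\mathit{Course}(\mathsf{Com01},\mathsf{John},\mathsf{CS})\}$, where $\mathcal Q$ is false. So $\mathcal Q$ has no causal rewriting. ∎

In one case preservation is easy to recognize. Consider the graph with an edge from $R$ to $R'$ for each IND $R[X]\subseteq R'[Y]$.

**Proposition 1.** Let $\mathcal Q$ be a BCQ without constants, and let no IND be self-referencing. Then $\Sigma$ preserves the causes of $\mathcal Q$ iff no nonempty path starts and ends at predicates of $\mathcal Q$.

**Proof:** Suppose there is no such path. To a support $S\subseteq D$, add all tuples of $D$ whose predicates are reachable by a nonempty path from those of $\mathcal Q$. The result certifies every tuple of $S$.

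Conversely, let such a path end with an edge from $R'$ to $R$. In the instance of all tuples over one constant, the $R$-tuple is a cause. Every consistent subinstance satisfying $\mathcal Q$ contains the $R'$-tuple, so the $R$-tuple is never removable from it. ∎

## 4 Causality and the Word Problem

With two constants, which may be seen as the answer being explained, no effective criterion exists.

**Proposition 2.** There is a fixed BCQ $\mathcal Q$, with self-joins and the constants $0$ and $1$, for which it is undecidable whether a given set of INDs preserves its causes. This holds even if no IND is self-referencing.

**Proof:** The word problem for finite semigroups is undecidable [9]. After naming subwords by new generators, it takes the following form. Given generators $a_1,\dots,a_n$ and equations $a_ia_j=a_k$, is there a finite semigroup with an assignment that satisfies the equations and has $a_1\neq a_2$? Call such an assignment a *separation*.

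*Step 1: the dependencies.* Let $\alpha$ be the atom $A(\bar g,x,\bar y,\bar z)$, where $\bar g$ and $\bar y$ have length $n$, and $\bar z$ has a variable $z_e$ for each equation $e$. The set $\Sigma$ contains
$$G(y_1,y_2)\to\alpha,\qquad V(\bar g,x)\to\alpha,\qquad K(x)\to L(x).$$
For every $i\le n$ it contains
$$\alpha\to V(\bar g,y_i),\qquad \alpha\to F(g_i,x,y_i),$$
and for every equation $e:\ a_ia_j=a_k$ it contains
$$\alpha\to F(g_j,y_i,z_e),\qquad \alpha\to F(g_k,x,z_e).$$
Finally, each IND into $F$ is duplicated with $F'$ in place of $F$. There is also a unary predicate $T$ that occurs in no IND.

A *conflict* is a pair $F(g,x,y)$, $F'(g,x,y')$ with $y\ne y'$. We claim that a separation exists iff some consistent instance contains $G(0,1)$ and no conflict.

Let $h_1,\dots,h_n$ be a separation. Adjoin an identity, and name the elements so that $h_1$ and $h_2$ are the constants $0$ and $1$. Take $G(0,1)$ and, for every element $x$, the tuples $V(\bar h,x)$, $F(h_i,x,xh_i)$, $F'(h_i,x,xh_i)$, and $A(\bar h,x,\bar y,\bar z)$ with $y_i=xh_i$ and $z_e=xh_k$. This instance is consistent and has no conflict.

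Conversely, in such an instance, take a tuple $A(\bar g,x_0,\bar y,\bar z)$ that meets the demand of $G(0,1)$. Let $H$ be the set of values that follow this $\bar g$ in $A$-tuples. For $x\in H$, there are tuples of both forms $F(g_i,x,\cdot)$ and $F'(g_i,x,\cdot)$. Since there is no conflict, they all have the same last value $f_i(x)$. The INDs through $V$ give $f_i(x)\in H$. Those for $e$ give $f_j(f_i(x))=f_k(x)$. Also, $f_1(x_0)=0\neq 1=f_2(x_0)$. So the $f_i$ form a separation in the semigroup of transformations of $H$, composed from left to right.

*Step 2: a fixed UCQ.* Let $\mathcal P=q_1\vee q_2\vee q_3\vee q_4$, where
$$\begin{aligned}
q_1&:\ G(0,1)\wedge L(0),\\
q_2&:\ K(0)\wedge F(g,x,y)\wedge F'(g,x,y),\\
q_3&:\ K(0)\wedge T(0)\wedge F(g,x,y)\wedge F'(g,x,y'),\\
q_4&:\ G(0,1)\wedge K(0)\wedge T(0).
\end{aligned}$$
Its supports are the matches of $q_1$, $q_2$ and $q_4$, and the matches of $q_3$ with $y\neq y'$. Let $D$ be consistent, and let $S\subseteq D$ be a support.

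- If $S$ comes from $q_1$, then $D\smallsetminus\{K(0)\}$ certifies both tuples of $S$.
- If $S$ comes from $q_2$ or $q_3$, then $L(0)\in D$, and $S\cup\{L(0)\}$ certifies every tuple of $S$.
- If $S$ comes from $q_4$, the INDs force matches of $q_1$ and $q_2$ in $D$. So $G(0,1)$ and $K(0)$ are $\Sigma$-causes by the previous cases.

It remains to consider $T(0)$ in the last case. If $D$ has a conflict, then $T(0)$ is a $\Sigma$-cause by the second case. Conversely, let $D'$ certify $T(0)$. Then $q_1$ and $q_2$ are false in $D'$. Hence $q_4$ is false too, since it entails $q_1$. So $D'$ has a match of $q_3$ with $y\ne y'$, which contains a conflict.

Thus, preservation fails iff some consistent instance without conflicts contains $G(0,1)$, $K(0)$ and $T(0)$. The tuples $K(0)$, $L(0)$ and $T(0)$ can always be added. By Step 1, preservation fails iff a separation exists.

*Step 3: a fixed BCQ.* Give every predicate two more attributes, its *mode*. Obtain $\Sigma^*$ from $\Sigma$ by letting the INDs out of $G$ and $K$ *swap* these two attributes, and letting all other INDs copy them.

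Let $q_i[w]$ be $q_i$ with mode $(w,1)$ in every atom. Let $\mathit{Sel}$ be a new 4-ary predicate without a mode. Let $B$ consist of the four tuples $\mathit{Sel}(\bar e_i)$, with $\bar e_i$ the $i$th unit vector, and the atoms of each $q_i[0]$ with all variables set to $0$. After renaming the variables of the $q_i$ apart, put
$$\mathcal Q:\quad \bigwedge B\ \wedge\ \mathit{Sel}(w_1,\dots,w_4)\wedge q_1[w_1]\wedge\dots\wedge q_4[w_4].$$

Call a tuple *real* if its mode is $(1,1)$. The real tuples of $D$ form an instance $D^r$ for the old schema, which satisfies $\Sigma$ whenever $D$ satisfies $\Sigma^*$. The following facts are immediate.

(i) If $B\subseteq D$ and $D^r\models\mathcal P$, then $D\models\mathcal Q$.

(ii) If a match of $\mathcal Q$ in $D$ uses a real tuple, or has no $\mathit{Sel}$-tuple outside $B$, then some $w_i$ is $1$, and so $D^r\models\mathcal P$.

Now let $D$ satisfy $\Sigma^*$ and $\mathcal Q$. Let $J$ consist of its tuples whose predicate is not $G$, $K$ or $\mathit{Sel}$, and whose last attribute is not $1$. No match of $\mathcal Q$ uses $J$. The set $J$ is consistent, because its tuples are subject only to INDs that copy modes, and no IND leads into $G$ or $K$.

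Moreover, $J$ meets all demands of the non-real tuples that occur in matches of $\mathcal Q$ in $D$. Indeed, such a tuple raises a demand only if its predicate is $G$ or $K$. It then has mode $(w,1)$ with $w\neq1$, and its demand has mode $(1,w)$.

By (i) and (ii), the supports of $\mathcal Q$ in $D$ that contain a real tuple are exactly the sets $B\cup S_0$, with $S_0$ a support of $\mathcal P$ in $D^r$. Hence the real causes for $\mathcal Q$ are the causes for $\mathcal P$ in $D^r$.

The same correspondence holds under the INDs. If $D_0\subseteq D^r$ certifies $\tau$ for $\mathcal P$, then $D_0\cup B\cup J$ certifies it for $\mathcal Q$. If $D'$ certifies a real $\tau$ for $\mathcal Q$, then $(D')^r$ certifies it for $\mathcal P$.

Every non-real cause $\tau$ is a $\Sigma^*$-cause. If it belongs to a support $S$ without real tuples, then $S\cup J$ certifies it. Otherwise $\tau\in B$, and $D^r\cup B\cup J$ certifies it.

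Finally, every instance satisfying $\Sigma$ is $D^r$ for some $D\supseteq B$ satisfying $\Sigma^*$. To get $D$, add $B$ and all tuples over $\{0,1\}$ that have mode $(1,0)$ and a predicate other than $G$ and $K$. Therefore, $\Sigma^*$ preserves the causes of $\mathcal Q$ iff $\Sigma$ preserves those of $\mathcal P$. ∎

## 5 Causality and Query Rewriting

In Step 2 above, $q_1\vee q_2\vee q_3$ is a causal rewriting of $\mathcal P$ regardless of the equations. This suggests that the existence of a rewriting may be easier to decide than preservation.

A *$\mathcal Q$-model* is a consistent instance that satisfies $\mathcal Q$. Minimality always refers to inclusion. For a minimal $\mathcal Q$-model $M$, let $\mathit{Rem}(M)$ be its set of removable tuples. These are exactly the $\Sigma$-causes in $M$, and they belong to every match in $M$. A *closure* of a set $S$ is a minimal consistent superset of $S$. There may be many closures.

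**Proposition 3.** A UCQ $\mathcal Q$ has a causal rewriting under $\Sigma$ iff every minimal $\mathcal Q$-model $M$ satisfies both of the following:

**(R1)** $\mathit{Rem}(M)\models_\Sigma\mathcal Q$.

**(R2)** For every closure $D$ of $\mathit{Rem}(M)$ and every $\sigma\in\mathit{Rem}(M)$, the instance $D\smallsetminus\{\sigma\}$ is consistent and falsifies $\mathcal Q$.

In that case, a causal rewriting is the query $\mathcal Q^\circ$ that is true in exactly those instances that contain some $\mathit{Rem}(M)$.

**Proof:** *Sufficiency.* By (R1), $\mathcal Q^\circ$ is $\Sigma$-equivalent to $\mathcal Q$. So every $\Sigma$-cause for $\mathcal Q$ is a cause for $\mathcal Q^\circ$. Conversely, a cause for $\mathcal Q^\circ$ in a consistent instance belongs to some set $\mathit{Rem}(M)$ contained in that instance. By (R1) and (R2), a closure of this set within the instance certifies it.

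*Necessity of (R1).* Let $\mathcal Q'$ be a causal rewriting, and let $M$ be a minimal $\mathcal Q$-model. Then $M$ contains a support of $\mathcal Q'$. This support consists of $\Sigma$-causes in $M$, so it is contained in $\mathit{Rem}(M)$. It also contains every $\sigma\in\mathit{Rem}(M)$, because $M\smallsetminus\{\sigma\}$ is consistent and falsifies $\mathcal Q$, hence $\mathcal Q'$. Thus $\mathit{Rem}(M)$ is a support of $\mathcal Q'$, and (R1) follows. We also obtain:

**(∗)** If $E\supseteq\mathit{Rem}(M)$ is consistent and $\tau\in\mathit{Rem}(M)$, then $\tau\in\mathit{Rem}(M')$ for some minimal $\mathcal Q$-model $M'\subseteq E$.

Indeed, $\tau$ is a cause for $\mathcal Q'$ in $E$, so some $E'\subseteq E$ certifies it for $\mathcal Q$. Take a minimal $\mathcal Q$-model $M'\subseteq E'$. By (R1), $\mathit{Rem}(M')$ cannot be contained in $E'\smallsetminus\{\tau\}$.

*Necessity of (R2).* Fix $S=\mathit{Rem}(M)$ and a closure $D$ of $S$. Condition (∗) alone would allow each tuple of $S$ to be certified by a different part of $D$. We rule this out by applying (∗) to an instance that keeps part of $D$ and meets the remaining demands with new constants.

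Say that $s$ *forces* $u$ in a consistent instance if every consistent subinstance containing $s$ contains $u$. Forcing is transitive. Every $u\in D$ is forced in $D$ by some tuple of $S$. Otherwise, a union of consistent subinstances would contain $S$ and omit $u$, contradicting the minimality of $D$.

Consider sets $Z$ with $S\subseteq Z\subseteq D$. Call $Z$ *saturated* if it contains every tuple that forces, in $D$, some tuple of $Z\smallsetminus S$. Call $Z$ *safe* if it is contained in a minimal $\mathcal Q$-model $N$ with $S\subseteq\mathit{Rem}(N)$. It suffices to show that $D$ is safe. For then $D=N$, since $D\models\mathcal Q$ by (R1), and (R2) follows.

Suppose $D$ is not safe. As $D$ is saturated, there is a minimal set $Z$ that is saturated and not safe. The model $M$ shows that $S$ is safe, so $Z\neq S$. Choose $\tau\in S$ that forces in $D$ some tuple of $Z\smallsetminus S$. Obtain $Z'$ from $Z$ by deleting all tuples of $Z\smallsetminus S$ that $\tau$ forces in $D$. By transitivity, $Z'$ is saturated. Hence it is safe, as witnessed by some $N$.

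Let $\Delta$ be the set of demands raised by $Z$ and not met in $Z$. Let $\Delta'\subseteq\Delta$ contain those raised by $Z'$. To each $\delta\in\Delta$ we assign a nonempty finite family of consistent instances that meet it:

- For every $u\in Z\smallsetminus S$, the family contains a consistent subinstance of $D\smallsetminus\{u\}$ that meets $\delta$. One exists because a tuple of $D$ meeting $\delta$ lies outside $Z$, and so does not force $u$.
- If $\delta\in\Delta'$, the family also contains $N\smallsetminus\{\sigma\}$ for every $\sigma\in S$. This instance is consistent. It meets $\delta$ because $N$ does and $\sigma\in Z$ does not.

Let $E_\delta$ be the direct product of this family. For each constant $c$ of $\delta$, rename $(c,\dots,c)$ as $c$. Rename all other elements as new constants, used nowhere else. Then $E_\delta$ is consistent and meets $\delta$. The projections map it into each member of the family, fixing the constants of $\delta$. Put
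$$X=Z'\cup\bigcup_{\delta\in\Delta'}E_\delta,\qquad E_0=Z\cup\bigcup_{\delta\in\Delta}E_\delta.$$
The instance $E_0$ is consistent. Let $E$ be a closure of $X\cup Z$ within $E_0$.

*Claim 1. If $s\in S$ forces $u\in Z\smallsetminus S$ in $D$, then it does so in $E$.*

Combine projections into a map $h$ that fixes all old constants and sends every $E_\delta$ into $D\smallsetminus\{u\}$. Then $h(E)\subseteq D$, and $u$ is the only tuple of $E$ with image $u$. If $C\subseteq E$ is consistent and contains $s$, then $h(C)$ is consistent and contains $s$. Hence $u\in h(C)$, and so $u\in C$.

*Claim 2. Every consistent $C\subseteq E$ that contains $\tau$ contains $E\smallsetminus X$.*

By Claim 1, $C$ contains $Z\smallsetminus Z'$, so $C\cup X$ contains $X\cup Z$. The set $C\cup X$ is consistent. Indeed, $C$ and the $E_\delta$ are consistent, and a demand raised by $Z'$ is met either in $Z$ or in some $E_\delta$ with $\delta\in\Delta'$. The minimality of $E$ gives $C\cup X=E$.

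By (∗), there is a minimal $\mathcal Q$-model $M'\subseteq E$ with $\tau\in\mathit{Rem}(M')$. For any other $v\in\mathit{Rem}(M')$, Claim 2 applied to $M'\smallsetminus\{v\}$ gives $v\in X$. Since also $\tau\in X$, we have $\mathit{Rem}(M')\subseteq X$.

Let $\sigma\in S$. Combine projections into a map $g$ that fixes all old constants and sends every $E_\delta$ with $\delta\in\Delta'$ into $N\smallsetminus\{\sigma\}$. If $\sigma\notin\mathit{Rem}(M')$, then $g$ sends $\mathit{Rem}(M')$ into $N\smallsetminus\{\sigma\}$. That instance is consistent and falsifies $\mathcal Q$, contradicting (R1) and (E1).

Thus $S\subseteq\mathit{Rem}(M')$. Every tuple of $Z\smallsetminus S$ is forced in $D$ by a tuple of $S$, so Claim 1 gives $Z\subseteq M'$. Hence $Z$ is safe, a contradiction. ∎

**Example 2.** (a) Let $\Sigma$ be $A(x)\to B(x,y)$, and let $\mathcal Q$ be $(A(x)\wedge C(x))\vee B(x,x)$. The sets $\mathit{Rem}(M)$ have the forms $\{A(a),C(a)\}$ and $\{B(a,a)\}$, so (R1) holds. The closure $\{A(a),C(a),B(a,a)\}$ violates (R2). There is no causal rewriting.

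(b) Let $\Sigma$ be $A(x,y)\to B(x,y)$, and let $\mathcal Q$ be $(A(x,y)\wedge C(x,y))\vee B(x,x)$. Both conditions hold, and $\mathcal Q^\circ$ is
$$(A(x,y)\wedge C(x,y)\wedge x\neq y)\ \vee\ B(x,x).$$
The inequality cannot be avoided. Every causal rewriting is true in $\{A(a,b),C(a,b)\}$ for $a\ne b$. If it were a UCQ, it would also be true in $\{A(a,a),C(a,a)\}$. But the only $\Sigma$-cause in $\{A(a,a),B(a,a),C(a,a)\}$ is $B(a,a)$. ∎

To test (R1) and (R2), we use guarded negation fixpoint logic (GNFP). It has conjunction, disjunction, existential quantification, negations of the form $\beta\wedge\neg\varphi$ with $\beta$ an atom containing the free variables of $\varphi$, and similarly guarded least fixpoints. Its finite satisfiability problem is in 2EXPTIME [2]. Constants and simultaneous fixpoints are allowed; see Theorem 2.1 in [1] and the remark after it.

**Proposition 4.** Given $\Sigma$, a UCQ $\mathcal Q$, and finite sets of tuples $U_0\subseteq U$, one can decide in 2EXPTIME whether some minimal $\mathcal Q$-model contains $U$ and has no removable tuple in $U_0$.

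**Proof:** In such a model, each $t\in U_0$ is the only tuple that meets some demand $\delta_t$ raised by a tuple $s_t\neq t$. Try all choices of the $s_t$ and $\delta_t$. There are exponentially many, up to renaming new constants. Let $U'$ be $U$ together with the $s_t$. We ask for a $\mathcal Q$-model $D\supseteq U'$ such that:

(a) for each $t\in U_0$, only $t$ meets $\delta_t$; and

(b) for each $u\in U'$, the largest consistent subinstance of $D\smallsetminus\{u\}$ falsifies $\mathcal Q$.

A minimal model of the required kind is such a $D$. Conversely, every minimal $\mathcal Q$-model within such a $D$ contains $U'$ by (b), and has no removable tuple in $U_0$ by (a).

The tuples outside the subinstance in (b) form the simultaneous least fixpoint of
$$O_R(\bar x)\leftarrow R(\bar x)\wedge\Big(\epsilon_{R,u}(\bar x)\vee\bigvee_{R[X]\subseteq R'[Y]\,\in\,\Sigma}\neg\exists\bar y\,\big(\bar y[Y]=\bar x[X]\wedge R'(\bar y)\wedge\neg O_{R'}(\bar y)\big)\Big),$$
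where $\epsilon_{R,u}(\bar x)$ says by equalities that $R(\bar x)$ is $u$. The fixpoint variables occur positively, and the negations are guarded by $R(\bar x)$ or $R'(\bar y)$.

Condition (b) is the negation of $\mathcal Q$ with every atom $R(\bar x)$ replaced by $R(\bar x)\wedge\neg O_R(\bar x)$. The remaining conditions, including $\Sigma$ and the distinctness of constants, need only guarded negation. So each choice yields a GNFP sentence of polynomial size. ∎

**Proposition 5.** Given $\Sigma$ and a UCQ $\mathcal Q$, one can decide in 2EXPTIME whether $\mathcal Q$ has a causal rewriting. If it does, one can compute a causal rewriting that is a UCQ with inequalities.

**Proof:** Up to renamings that fix the constants of $\mathcal Q$, there are exponentially many pairs $S\subseteq W$ with $W$ a match of $\mathcal Q$. Apply Proposition 4 with $U=W$ and $U_0=W\smallsetminus S$. This computes the family $\mathcal T$ of those $S$ for which $\mathit{Rem}(M)\subseteq S\subseteq W\subseteq M$ holds for some match $W$ and some minimal $\mathcal Q$-model $M$.

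Condition (R1) holds iff every member of $\mathcal T$ entails $\mathcal Q$. In that case, the sets $\mathit{Rem}(M)$ are exactly the members of $\mathcal T$ that have no proper subset entailing $\mathcal Q$.

For each such $S$, the closures of $S$ are the minimal models of the ground query $\bigwedge S$. Condition (R2) fails iff, for some such $S$ and some $\sigma\in S$, a closure either has $\sigma$ non-removable or contains a match of $\mathcal Q$ that omits $\sigma$. Both possibilities are tested by Proposition 4, enumerating the matches up to renaming.

If both conditions hold, $\mathcal Q^\circ$ has one disjunct for each of the finitely many isomorphism types of the sets $\mathit{Rem}(M)$. Inequalities state that its variables differ from each other and from the constants of $\mathcal Q$. ∎

## 6 Preservation and Rewriting with Exogenous Tuples

We now turn to the uniform notions in Definition 2(c). Let $\mathcal Q^\Sigma$ be the *certain-answer query*, which is true in $S$ iff $S\models_\Sigma\mathcal Q$. It is the largest monotone query that is $\Sigma$-equivalent to $\mathcal Q$.

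**Proposition 6.** Let $\mathcal Q$ be a monotone query.

(a) $\Sigma$ uniformly preserves the causes of $\mathcal Q$ iff, in every consistent instance $D$, every tuple of every support contained in $D$ is removable.

(b) $\mathcal Q$ has a uniform causal rewriting iff $\Sigma$ uniformly preserves the causes of $\mathcal Q^\Sigma$. In that case, $\mathcal Q^\Sigma$ is the only one.

**Proof:** (a) Assume uniform preservation. Let $N$ be a maximal subinstance of a consistent $D$ that falsifies $\mathcal Q$, and put $D^x=N$. Every $v\in D\smallsetminus N$ is a cause, and only $N\cup\{v\}$ can certify it. So $N$ and all the sets $N\cup\{v\}$ are consistent.

Now let $t$ belong to a support $S\subseteq D$, and choose such an $N$ containing $S\smallsetminus\{t\}$. Then $t\notin N$, and $D\smallsetminus\{t\}$ is a union of the consistent sets just found.

Conversely, assume the condition, and let $\tau$ be a cause for some partition of $D$. There is a maximal $N\subseteq D$ that falsifies $\mathcal Q$, contains $D^x$, and omits $\tau$. Every $v\in D\smallsetminus N$ belongs to a support within $N\cup\{v\}$. Deleting these tuples one at a time shows that every set between $N$ and $D$ is consistent. Hence $N\cup\{\tau\}$ certifies $\tau$.

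(b) A $\Sigma$-equivalent $\mathcal Q'$ is a uniform rewriting of $\mathcal Q$ iff $\Sigma$ uniformly preserves the causes of $\mathcal Q'$. So it suffices to show that every uniform rewriting $\mathcal Q'$ equals $\mathcal Q^\Sigma$.

If $S\models\mathcal Q'$, then $S\models_\Sigma\mathcal Q$. Otherwise, embed $S$ in a consistent instance, for example all tuples over its constants. Extend $S$ to a maximal subinstance $N$ that falsifies $\mathcal Q'$. By the proof of (a), $N$ is consistent. So it falsifies $\mathcal Q$, and $S\not\models_\Sigma\mathcal Q$. ∎

This explains the first rewriting in Example 1: it is the certain-answer query, and no IND leads into $\mathit{Dep}$.

**Proposition 7.** For INDs and UCQs, uniform preservation and the existence of a uniform causal rewriting are both decidable in EXPTIME.

**Proof:** We test the condition in Proposition 6(a) for $\mathcal Q$ or for $\mathcal Q^\Sigma$, respectively. In both cases the supports have polynomial size, using (E2), and can be recognized in PSPACE.

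The condition fails iff there are a support $S$, a tuple $t\in S$, a tuple $s\ne t$ raising a demand $\delta$, and a consistent $D\supseteq S\cup\{s\}$ in which only $t$ meets $\delta$. Enumerate $S$, $t$, $s$ and $\delta$ up to renaming.

Mapping all constants outside $S\cup\{s\}$ to one new constant preserves these properties of $D$. So form all tuples over the remaining constants, and delete those other than $t$ that meet $\delta$. Compute the largest consistent subinstance by repeatedly deleting tuples with unmet demands, and check whether it contains $S\cup\{s\}$. This takes exponential time. ∎

## 7 Conclusions

For INDs and UCQs, with all tuples endogenous, it is undecidable whether the constraints can be ignored, but decidable whether they can be rewritten away. Requiring agreement for every choice of exogenous tuples makes both problems decidable.

We have not proved lower bounds for the decidable problems, so their exact complexity remains open. Our undecidability proof uses both constants and self-joins. Proposition 1 leaves open the constant-free case with self-referencing INDs, and we have not settled self-join-free queries with constants. It is also natural to ask for rewritings that preserve the responsibilities of the causes.
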